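\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\re}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}

\begin{document}

\title{A Short Proof of the Exactness of the Jacobian SDP Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a polynomial $f$ attain its minimum on a nonsingular set
\[
S=\{x\in\re^n:\ h_1(x)=\cdots=h_{m_1}(x)=0,\ g_1(x)\ge 0,\ldots,g_{m_2}(x)\ge 0\}.
\]
Nie proved that Lasserre's relaxation becomes exact at a finite order once certain equations built from the Jacobian of $f,h_i,g_j$ are added. We give a short proof of this theorem. The Positivstellensatz is applied once, to $q(f)$, where $q$ is a univariate polynomial vanishing at the critical values. Every strict lower bound $\gamma$ is then certified in the same degree, because $t-\gamma+c\,q(t)^2$ is nonnegative on the real line for large $c$. No ideal or variety is decomposed, and no interpolation is needed. We also treat the version without cross products and give examples.
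\end{abstract}

\section{Introduction}

This paper is about the polynomial optimization problem
\begin{equation}\label{pop}
\begin{array}{rl}
\underset{x\in\re^n}{\min} & f(x)\\
\mbox{s.t.} & h_1(x)=\cdots=h_{m_1}(x)=0,\\
& g_1(x)\ge 0,\ldots,g_{m_2}(x)\ge 0,
\end{array}
\end{equation}
with feasible set $S$ and infimum $f_{min}$. Lasserre \cite{Las} bounds $f_{min}$ from below by a hierarchy of semidefinite programs (SDPs) built from sums of squares (SOS). It can happen that no member of the hierarchy is exact. One remedy is to add optimality conditions as constraints. Nie, Demmel and Sturmfels \cite{NDS} added the gradient equations, and Demmel, Nie and Powers \cite{DNP} added the Karush--Kuhn--Tucker (KKT) equations. Both papers prove finite convergence when the resulting ideal is radical.

Nie \cite[Theorem~2.3]{Nie} removed the radicality hypothesis, and replaced the Lagrange multipliers by minors of the Jacobian. His proof splits the complex KKT variety into pieces on which $f$ is constant, and takes a matching primary decomposition. It builds a certificate on each piece, by the Positivstellensatz or by a truncated binomial series, and glues these with a partition of unity. Abril Bucero and Mourrain \cite{AM}, who also decompose the ideal, showed that exactness depends only on the real points.

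The shortest earlier argument that we know grew out of \cite[Theorem~4.1]{NieReal}. It is written for related hierarchies in Nie \cite[Theorem~3.3, Case~III]{NieTight}, Mai \cite{Mai}, and Mai and Magron \cite[Sections~2.6--2.7]{MM}. Adapted to the Jacobian relaxation, it has four steps.
\begin{itemize}
\item[(a)] Identify the solutions of the added equations with critical points, using a result of Bruns and Vetter \cite{BV} on determinantal varieties.
\item[(b)] Split the KKT set into finitely many components. Join the points of each by piecewise smooth paths, and conclude that $f$ is constant on it.
\item[(c)] By Lagrange interpolation, construct an SOS $\sigma$ that agrees with $f-f_{min}$ at the feasible critical points.
\item[(d)] Apply the Positivstellensatz to the remainder $p=f-f_{min}-\sigma$, and substitute $p/\epsilon$ into the nonnegative polynomial $1+t+ct^{2k}$ of \cite[Lemma~2.1]{NieReal}.
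\end{itemize}

\bigskip\noindent{\bf Contributions}\,
We prove Nie's theorem without constructing any SOS that agrees with $f-f_{min}$ at the critical points. Let $q(t)$ have the feasible critical values as its real zeros. After $q$ is replaced by a power, the Positivstellensatz gives a certificate for $-q(f)^2$. For $\gamma<f_{min}$, write
\begin{equation}\label{key}
f-\gamma\;=\;\big(f-\gamma+c\,q(f)^2\big)\;+\;c\,\big(-q(f)^2\big).
\end{equation}
For large $c$ the first bracket is a nonnegative univariate polynomial evaluated at $f$, so it is SOS. Only the scalars $\gamma$ and $c$ vary, so the degree is fixed. This identity replaces (c) and (d). The inequality behind it extends \cite[Lemma~2.1]{NieReal}, which is the case $q=t^k$.

We also dispense with the results quoted in (a) and (b). Step (a) needs only a greedy choice of rows in a matrix. Step (b) is replaced by the classical argument with derivations, applied to one Lagrangian polynomial. Apart from standard algebra and calculus, the only result used in the main proof is the Krivine--Stengle Positivstellensatz. The earlier proofs use it too, and Example~\ref{ex:needed} shows why.

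Section~\ref{sec:constr} recalls the relaxation and states the theorem, and Section~\ref{sec:proof} proves it. Sections~\ref{sec:var}--\ref{sec:con} contain variations, examples and comments, none of which is needed for the proof. The quoted results are stated in the appendix.

\bigskip\noindent{\bf Notations}\,
We write $[m]=\{1,\ldots,m\}$ and $\re[x]=\re[x_1,\ldots,x_n]$, and $t$ is a single variable. For $\nu\in\{0,1\}^{m_2}$, put $g_\nu=g_1^{\nu_1}\cdots g_{m_2}^{\nu_{m_2}}$. The matrix $\nabla h$ has the columns $\nabla h_i$. For $J\subseteq[m_2]$, the matrix $\nabla g_J$ has the columns $\nabla g_j$ with $j\in J$. The active set at $u\in\re^n$ is $A(u)=\{j:\ g_j(u)=0\}$. The infimum of the empty set is $+\infty$.

\section{Construction of the Jacobian SDP relaxation}\label{sec:constr}

The construction in this section is that of \cite{Nie}.

\subsection{Defining equations for determinantal varieties}

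Let $X$ be an $n\times k$ matrix with $1\le k\le n$, and let $[i_1,\ldots,i_k]$ be its maximal minor on the rows $i_1<\cdots<i_k$. Group these minors by the sum of their row indices:
\[
\eta_\ell(X)=\sum_{i_1+\cdots+i_k=\ell+\binom{k+1}{2}-1}[i_1,\ldots,i_k],
\qquad \ell=1,\ldots,nk-k^2+1.
\]
Each maximal minor occurs in exactly one $\eta_\ell$. The next lemma is quoted in \cite{Nie} from \cite[Lemma~5.9]{BV}. We prove it directly.

\begin{lem}\label{lm:minor}
The columns of a real matrix $X$ as above are linearly dependent if and only if every $\eta_\ell(X)$ is zero.
\end{lem}
\begin{proof}
If the columns are dependent, all maximal minors vanish. Otherwise, for $s\in[k]$, let $i_s$ be the least index such that the first $i_s$ rows have rank $s$. Then $[i_1,\ldots,i_k]\ne0$. If $[j_1,\ldots,j_k]\neq0$, then the first $j_s$ rows have rank at least $s$, so $j_s\ge i_s$ for all $s$. Every other nonzero minor therefore has a larger index sum, and some $\eta_\ell(X)$ equals $[i_1,\ldots,i_k]$.
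\end{proof}

\subsection{The relaxation and its exactness}

For $J\subseteq[m_2]$, let $B^J=\begin{bmatrix}\nabla f&\nabla h&\nabla g_J\end{bmatrix}$. Let $\varphi_1,\ldots,\varphi_r$ be the list of all polynomials
\begin{equation}\label{phi}
\varphi^J_\ell=\eta_\ell(B^J)\cdot\prod_{j\notin J}g_j
\qquad\mbox{with}\quad m_1+|J|<n.
\end{equation}
Adding them to \eqref{pop} as equations gives the problem
\[
f^*=\inf_{x\in K}f(x),\qquad K=\{x\in S:\ \varphi_1(x)=\cdots=\varphi_r(x)=0\}.
\]

A relaxation order $N$ is always taken so that $2N$ is at least the degree of each of $f,h_i,\varphi_j,g_\nu$, and constraints that are identically zero are dropped. For $y=(y_\alpha)_{|\alpha|\le 2N}$ and $p=\sum p_\alpha x^\alpha$, put $\langle p,y\rangle=\sum p_\alpha y_\alpha$. The localizing matrix of $p$ is
\[
L_p^{(N)}(y)=\big(\langle p\,x^{\alpha+\beta},y\rangle\big)_{|\alpha|,|\beta|\le N-\lceil\deg(p)/2\rceil}.
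\]
The Jacobian SDP relaxation of order $N$ is
\begin{equation}\label{mom}
\begin{array}{rl}
f_N^{(1)}=\inf & \langle f,y\rangle\\
\mbox{s.t.} & L_{h_i}^{(N)}(y)=0,\quad L_{\varphi_j}^{(N)}(y)=0\quad (i\in[m_1],\ j\in[r]),\\
& L_{g_\nu}^{(N)}(y)\succeq0\quad(\nu\in\{0,1\}^{m_2}),\qquad y_0=1.
\end{array}
\end{equation}
Let $I^{(N)}$ be the set of sums $\sum_i a_ih_i+\sum_j b_j\varphi_j$ with $a_i,b_j\in\re[x]$. Let $P^{(N)}$ be the set of sums $\sum_\nu\sigma_\nu g_\nu$ with all $\sigma_\nu$ SOS. In both cases every summand must have degree at most $2N$. The SOS form of the relaxation is
\begin{equation}\label{sos}
f_N^{(2)}=\sup\{\gamma\in\re:\ f-\gamma\in I^{(N)}+P^{(N)}\}.
\end{equation}

Call $u\in\re^n$ \emph{regular} if the columns of $\begin{bmatrix}\nabla h(u)&\nabla g_{A(u)}(u)\end{bmatrix}$ are linearly independent. Call $u$ \emph{critical} if $h(u)=0$ and $\nabla f(u)$ lies in the span of these columns.

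\begin{ass}\label{as:reg}
Every point of $S$ is regular.
\end{ass}

Nie \cite[Assumption~2.2]{Nie} assumes more. He requires that $m_1\le n$, that $|A(u)|\le n-m_1$ for $u\in S$, and that $\begin{bmatrix}\nabla h&\nabla g_J\end{bmatrix}$ have full rank at all complex zeros of $(h,g_J)$ whenever $|J|\le n-m_1$. Taking $J=A(u)$ gives Assumption~\ref{as:reg}. So the following statement contains \cite[Theorem~2.3]{Nie}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:reg}, there is an integer $N^*$ such that
\[
f_N^{(1)}=f_N^{(2)}=f^*\qquad\mbox{for all } N\ge N^*.
\]
If moreover $f_{min}$ is attained on $S$, this common value is $f_{min}$.
\end{theorem}

The set $S$ may be unbounded, and $K$ may be infinite or empty.

\section{Proof of exactness}\label{sec:proof}

We begin with three lemmas. The first two will show that $f(K)$ is finite, and the third is the inequality behind \eqref{key}.

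\begin{lem}\label{lm:dep}
All of $\varphi_1,\ldots,\varphi_r$ vanish at $u\in\re^n$ if and only if the columns of $B^{A(u)}(u)$ are linearly dependent. In particular, every regular point of $K$ is critical.
\end{lem}
\begin{proof}
Let $A=A(u)$, and suppose the columns are dependent. If $J\supseteq A$, the factor $\eta_\ell(B^J)$ in \eqref{phi} vanishes at $u$. If $J\not\supseteq A$, the product of the $g_j$ does.

Suppose the columns are independent. Then $m_1+|A|<n$, so the $\varphi_\ell^A$ are on the list. Since $g_j(u)\ne0$ for $j\notin A$, Lemma~\ref{lm:minor} shows that one of them is nonzero at $u$.
\end{proof}

\begin{lem}\label{lm:finite}
The polynomial $f$ takes only finitely many values at critical points.
\end{lem}
\begin{proof}
In the variables $z=(x,\lambda,\mu)$, let
\[
F(z)=f(x)-\sum_{i}\lambda_ih_i(x)-\sum_{j}\mu_j^3\,g_j(x).
\]
Let $u$ be critical. Every real number is a cube, so $\nabla f(u)=\sum\lambda_i\nabla h_i(u)+\sum\mu_j^3\nabla g_j(u)$ for some real $\lambda,\mu$ with all $\mu_jg_j(u)=0$. At $(u,\lambda,\mu)$ all partial derivatives of $F$ vanish, and $F=f(u)$. It thus suffices to find a nonzero $p\in\re[t]$ such that $p(F)$ lies in the ideal generated by these derivatives, for then $p(f(u))=0$.

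Suppose there is none. Then some prime ideal $\mathfrak p$ contains the derivatives and misses the multiplicative set $\{p(F):p\ne0\}$. Let $E$ be the fraction field of $\re[z]/\mathfrak p$, and let $\xi$ be the image of $z$. The element $F(\xi)$ is transcendental over $\re$, so $E$ has an $\re$-linear derivation $D$ with $D(F(\xi))=1$. But the chain rule gives
\[
D(F(\xi))=\sum_i\frac{\partial F}{\partial z_i}(\xi)\,D(\xi_i)=0. \qedhere
\]
\end{proof}

\begin{lem}\label{lm:uni}
If $q\in\re[t]$ is nonconstant and has no zero in $(-\infty,\gamma]$, then $t-\gamma+c\,q(t)^2$ is SOS for some $c>0$.
\end{lem}
\begin{proof}
The function $(\gamma-t)/q(t)^2$ is continuous on $(-\infty,\gamma]$ and tends to $0$ at $-\infty$. Let $c>0$ be an upper bound for it there. Then $t-\gamma+c\,q(t)^2\ge0$ for $t\le\gamma$, and this is obvious for $t\ge\gamma$. A nonnegative univariate polynomial is SOS.
\end{proof}

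\begin{theorem}\label{thm:unif}
If $f(K)$ is finite, there is an order $N_0$ such that $f-\gamma\in I^{(N_0)}+P^{(N_0)}$ for every real $\gamma<f^*$.
\end{theorem}
\begin{proof}
Choose a nonconstant $q\in\re[t]$ whose set of real zeros is $f(K)$, such as $(1+t^2)\prod_{v\in f(K)}(t-v)$. Then $q(f)$ vanishes on $K$. By the Positivstellensatz (Theorem~\ref{thm:KS}), after replacing $q$ by a power, we have
\begin{equation}\label{cert}
-q(f)^2\in I^{(N_0)}+P^{(N_0)}
\end{equation}
for some order $N_0$. Let $\gamma<f^*$. By Lemma~\ref{lm:uni}, $f-\gamma+c\,q(f)^2$ is SOS for some $c>0$. It belongs to $P^{(N_0)}$, since $f$ and $q(f)^2$ have degree at most $2N_0$. Now add $c$ times \eqref{cert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $u\in K$, the vector $y=(u^\alpha)$ is feasible in \eqref{mom}, and all members of $I^{(N)}+P^{(N)}$ are nonnegative at $u$. Hence $f_N^{(1)}\le f^*$ and $f_N^{(2)}\le f^*$.

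By Lemmas~\ref{lm:dep} and \ref{lm:finite}, $f(K)$ is finite. Take $N_0$ from Theorem~\ref{thm:unif}, and let $N\ge N^*:=N_0+1$. Then $f_N^{(2)}\ge f^*$. If $y$ is feasible in \eqref{mom}, its constraints make $\langle\cdot,y\rangle$ zero on $I^{(N_0)}$ and nonnegative on $P^{(N_0)}$. (The extra order covers equations of odd degree, whose localizing matrices reach only degree $2N-1$.) So $\langle f,y\rangle\ge\gamma$ for all $\gamma<f^*$, and $f_N^{(1)}\ge f^*$.

Finally, let $u\in S$ attain $f_{min}$. Then $u$ is a local minimizer of $f$ subject to the equations $h=0$ and $g_j=0$, $j\in A(u)$. By the Lagrange multiplier rule, the columns of $B^{A(u)}(u)$ are dependent. Lemma~\ref{lm:dep} gives $u\in K$. Since $K\subseteq S$, we get $f^*=f_{min}$.
\end{proof}

The statement of Lemma~\ref{lm:finite} is known \cite[Lemma~3.3]{DNP}. The passage to a single Lagrangian appears in \cite{NDS} for equality constraints, and in \cite{AM} with slack variables where we use cubes. The second paragraph of our proof of that lemma is the standard algebraic proof of Sard's theorem for a polynomial.

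\section{Some variations}\label{sec:var}

\subsection{All maximal minors, and singular points}

The sums $\eta_\ell$ entered only through Lemma~\ref{lm:minor}. So the same proof applies when all maximal minors are used in their place, as in \cite[Section~4.1]{Nie}.

Assumption~\ref{as:reg} served only to make $f(K)$ finite. Indeed, at a nonregular minimizer $u$ the columns of $B^{A(u)}(u)$ are dependent anyway. Theorem~\ref{thm:main} therefore holds whenever $f$ takes finitely many values at the nonregular points of $S$. Earlier results under hypotheses of this kind are in \cite{GWZ,Mai}.

\subsection{The relaxation without cross products}

Let $M^{(N)}$ be defined like $P^{(N)}$, with $1,g_1,\ldots,g_{m_2}$ in place of all the $g_\nu$. The archimedean condition says that, for some $R>0$, the polynomial $R-\sum x_i^2$ belongs to some $M^{(N)}$ modulo the ideal $\langle h_1,\ldots,h_{m_1}\rangle$. The next result is \cite[Theorem~4.2]{Nie}, with regularity required only on $S$.

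\begin{theorem}\label{thm:put}
Let Assumption~\ref{as:reg} and the archimedean condition hold. In \eqref{mom} and \eqref{sos}, keep only $1,g_1,\ldots,g_{m_2}$ among the $g_\nu$. Then both optimal values equal $f_{min}$ for all large $N$.
\end{theorem}
\begin{proof}
The set $S$ is compact, so $f^*=f_{min}$. It suffices to prove \eqref{cert} with $M^{(N_0)}$ in place of $P^{(N_0)}$, because the rest of Section~\ref{sec:proof} then applies unchanged.

Let $V$ be the real zero set of all the $h_i$ and $\varphi_j$, so that $K=V\cap S$. Let $C$ be the finite set of values in Lemma~\ref{lm:finite}, and put
\[
Z=\{u\in V:\ u \mbox{ is not regular, or } f(u)\in C\setminus f(K)\}.
\]
A point is nonregular exactly when, for some $J$, all $g_j$ with $j\in J$ vanish there and $\begin{bmatrix}\nabla h&\nabla g_J\end{bmatrix}$ has dependent columns. So $Z$ is a finite union of real algebraic sets, and is the real zero set of a single polynomial $b$. Since $Z\cap S=Z\cap K=\emptyset$, this $b$ has no zero on $S$.

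By Lemma~\ref{lm:dep}, each $u\in V\setminus Z$ is critical, and so $f(u)\in f(K)$. With $q$ as in the proof of Theorem~\ref{thm:unif}, the product $b\,q(f)$ thus vanishes on $V$. Apply Theorem~\ref{thm:KS} with no inequalities. After $b$ and $q$ are replaced by powers, $-b^2q(f)^2$ is SOS modulo the ideal of the $h_i$ and $\varphi_j$. Choose $\delta>0$ with $b^2>\delta$ on $S$. Theorem~\ref{thm:Putinar}, applied to $b^2-\delta$, gives
\[
-\delta\,q(f)^2=(b^2-\delta)\,q(f)^2-b^2q(f)^2\ \in\ I^{(N_0)}+M^{(N_0)}
\]
for some $N_0$.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples are unconstrained, so the $\varphi_j$ are the partial derivatives of $f$. The first makes the certificate explicit.

\begin{exm}
As in \cite[Example~5.1]{Nie}, let $f=a+w$, where
\[
a=x_1^8+x_2^8+x_3^8,\qquad w=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2.
\]
Here $f_{min}=0$. Put $\rho=x_1^2+x_2^2+x_3^2$ and $e=\sum x_i\,\partial f/\partial x_i=8a+6w$. Then
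\[
-9f^2=a(\rho^4-a)+\tfrac34\rho^4w-\big(\tfrac18\rho^4+\tfrac12(3f-a)\big)\,e.
\]
The first term on the right is a nonnegative combination of squared monomials. The second is SOS by the known identity (see \cite{Par})
\begin{align*}
\rho w={}&(x_1^2x_2x_3-x_2x_3^3)^2+(x_1x_2^2x_3-x_1x_3^3)^2+(x_1^2x_2^2-x_3^4)^2\\
&+\tfrac14(x_1x_2^3-x_1^3x_2)^2+\tfrac34(x_1x_2^3+x_1^3x_2-2x_1x_2x_3^2)^2.
\end{align*}
So \eqref{cert} holds with $q=t$ and $N_0=8$. For every $\epsilon>0$, identity \eqref{key} reads
\[
f+\epsilon=\frac{(f+2\epsilon)^2}{4\epsilon}+\frac{1}{4\epsilon}\,(-f^2)\ \in\ I^{(8)}+P^{(8)}.
\]
By \cite{NDS}, $f$ itself is not SOS modulo its gradient ideal. The strict inequality $\gamma<f^*$ in Theorem~\ref{thm:unif} is therefore necessary. \qed
\end{exm}

The second example explains the presence of the Positivstellensatz.

\begin{exm}\label{ex:needed}
Let $p_1,\ldots,p_s$ have no common real zero, and let $f=\sum p_i^2$. The set $f(K)$ consists of finitely many positive numbers, so $f^*>0$. By Theorem~\ref{thm:main}, $f-\gamma$ is SOS modulo the gradient ideal for some $\gamma>0$. Both $f$ and its partial derivatives lie in $\langle p_1,\ldots,p_s\rangle$, so $-1$ is SOS modulo this ideal. Thus any proof of Theorem~\ref{thm:main} also yields the weak real Nullstellensatz. \qed
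\end{exm}

\section{Some conclusions and discussions}\label{sec:con}

The exactness of the Jacobian relaxation rests on two facts. The objective takes finitely many values on $K$, and one certificate for $-q(f)^2$ yields certificates of the same degree for all strict lower bounds. The second fact does not depend on the form of the $\varphi_j$. With Lemma~\ref{lm:finite}, it applies equally to the gradient and KKT relaxations of \cite{NDS,DNP}.

The proof shows that $N^*$ can be taken to be one more than the order of the single certificate \eqref{cert}. It gives no new estimate for that order. For related hierarchies, explicit but very large bounds are in \cite{Mai}. The genericity of the hypotheses is a separate result \cite[Theorem~2.5]{Nie}, which we have neither used nor reproved.

\appendix
\section{Some basics in algebra and real algebra}

Section~\ref{sec:proof} uses three textbook facts.
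\begin{itemize}
\item An ideal that misses a multiplicative set lies in a prime ideal that misses it. One takes an ideal that is maximal with this property.
\item If $E$ is a finitely generated field extension of $\re$ and $\theta\in E$ is transcendental over $\re$, then some $\re$-linear derivation $D:E\to E$ has $D(\theta)=1$. One completes $\theta$ to a transcendence basis and extends $\partial/\partial\theta$ through the remaining finite separable extension \cite[Chapter~VIII, \S5]{Lang}.
\item A polynomial in $\re[t]$ that is nonnegative on $\re$ is a sum of two squares. Pairing its roots writes it as $p\bar p$ with $p\in\mathbb C[t]$.
\end{itemize}
It also uses the following form of the Positivstellensatz; see \cite[Corollary~4.4.3]{BCR}.

\begin{theorem}[Krivine \cite{Kri}, Stengle \cite{Ste}]\label{thm:KS}
Let $I\subseteq\re[x]$ be an ideal and let $p,g_1,\ldots,g_{m_2}\in\re[x]$. Suppose $p$ vanishes at every real zero of $I$ at which all $g_j$ are nonnegative. Then there are an integer $k\ge1$ and SOS polynomials $\sigma_\nu$ with
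\[
-p^{2k}\equiv\sum_{\nu\in\{0,1\}^{m_2}}\sigma_\nu g_\nu \pmod I.
\]
\end{theorem}

The last result is needed only for Theorem~\ref{thm:put}.

\begin{theorem}[Putinar \cite{Put}]\label{thm:Putinar}
Under the archimedean condition, every polynomial that is positive on $S$ belongs to some $M^{(N)}$ modulo $\langle h_1,\ldots,h_{m_1}\rangle$.
\end{theorem}

\end{document}
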